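\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\begin{frontmatter}

\title{Model selection with no upper bound on the synaptic weights for
stochastic neurons with bounded variable-length memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Guarantees for estimating neuronal interactions from spike trains usually
require firing probabilities that stay away from zero and one, and they
deteriorate as synapses become stronger. We remove this requirement for the
logistic network of Ferreira, Pacola, Schiavone and Pena, in which a neuron's
memory is erased by its own spike and has maximal length $K$, with
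$2\le K<\infty$. Suppose that each of $N$ neurons has at most $d$ presynaptic
neurons and that nonzero weights have size at least $\theta\in(0,1]$. We prove
that an explicit procedure recovers the signed interaction graph from
$\exp(CKd^{2K-2})\,\theta^{-2}\log N$ time bins, from any initial past and
however large the weights are. We also prove that the exponent $2K-2$ is exact.
For fixed $K$, large $d$ and $N\ge d^{12(K-1)}$, every procedure needs
$\exp(c_Kd^{2K-2})\log N$ bins in the worst case over networks and initial
pasts. The lower bound comes from a circuit that schedules its own noisy
neurons so as to keep another neuron silent for that long. Without the reset,
or without the bound on the memory, no finite recording time works for all
weights.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Simultaneous recordings show when neurons fire, but the synapses that make them
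fire have to be inferred. This inference is least reliable when the coupling is
strong. A strong input can keep a neuron silent or saturated, and the neuron
then reveals almost nothing about its other synapses. \citet{das} found that
standard methods make systematic errors in strongly recurrent model circuits,
even when all neurons are observed.

A natural setting for the question is the class of interacting chains with
variable-length memory of \citet{gl}, in which a neuron sums the input received
since its last spike. \citet{fpsp} studied a version with a logistic spiking
rate and a maximal memory length $K$. They proposed a selection procedure based
on maximum likelihood and studied its consistency for a fixed network. The
range of thresholds allowed in their underestimation result shrinks
exponentially with the largest weight, and their simulations show larger errors
for stronger synapses. This leaves a basic question. Is there a recording time
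after which a sparse network is known, whatever the strength of its synapses?

Earlier guarantees do not answer it. The procedure of \citet{duarte} and the
$\ell_1$-penalized method of \citet{ost} are analyzed for firing probabilities
in a fixed interval $[\delta,1-\delta]$. The continuous-time method of
\citet{dgnp} uses upper and lower bounds on the spiking rates. For a logistic
neuron, $\delta$ is exponentially small in the weights. Results on Ising models
suggest a negative answer. There, the amount of data needed grows exponentially
with the coupling, both for independent samples \citep{sw} and for an observed
trajectory \citep{bgs}.

In this paper, we show that the answer is positive for the model of
\citet{fpsp}, and we determine the cost. For fixed $K$ and a fixed smallest
weight, the optimal worst-case recording time for networks of $N$ neurons with
in-degree at most $d$ is
\[
\exp\big(\Theta(d^{2K-2})\big)\,\log N,
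\]
provided that $d$ is large and $N\ge d^{12(K-1)}$. The upper bound needs no
bound on the weights, no stationarity and no mixing. It does need both features
of this model, the reset and the finite value of $K$. When $K=\infty$, we obtain
a bound that is polynomial in the largest weight.

The starting point is that a neuron which has just fired tosses a fair coin in
the next bin. We show that these tosses can bring any finite set of neurons to a
common silence, with a probability bounded below independently of the weights.
For the lower bound, we build a network that resists this for as long as
possible. The reset was used for pairwise inference by \citet{dgnp} and
\citet{ds}, and refractoriness was used as an instrumental variable by
\citet{lep}. Our test statistic is in the same spirit. Building reliable
circuits from noisy neurons goes back to \citet{vn}, although our circuit relies
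on scheduling and takes no majority votes.

Section~\ref{s:exp} comments on the meaning of the results for experiments.
Sections~\ref{s:not} and~\ref{s:mod} give the notation and the model.
Section~\ref{s:sel} presents the selection procedure (Theorem~\ref{t:sel}),
Section~\ref{s:wei} the estimation of the weights (Theorem~\ref{t:wei}), and
Section~\ref{s:opt} the optimal recording time (Theorem~\ref{t:opt}). All proofs
are in Section~\ref{s:pro}, and Section~\ref{s:fin} discusses limitations.

\section{Experimental significance}\label{s:exp}

An experimenter rarely knows how strong the strongest synapse is. The procedure
below does not need this information, since its threshold depends only on the
number of neurons, the recording time and the error level. Its control of false
connections holds for every weight matrix and every recording time. The lower
bound concerns missed connections. Sparsity alone does not ensure that all
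synapses can be found in a realistic time, even when the model is correct and
every neuron is recorded. The results are mathematical, and we report no
simulations or data analysis.

\section{Notations}\label{s:not}

Time is discrete, and intervals of time such as $[s,t]$ or $(s,t]$ are sets of
integers. The set of neurons is $I$, and $N=|I|\ge2$. We write $X_t(i)=1$ if
neuron $i$ spikes in bin $t$, and $X_t(i)=0$ if it is silent. The history of the
network up to time $t$ is $\F_t$. Logarithms are natural unless a base is shown.

\section{Neuronal network model}\label{s:mod}

Let $K\in\{2,3,\dots\}\cup\{\infty\}$ and $\kappa:=K-1$. Let
$W=(\omega_{j\to i})$ be a real matrix with zero diagonal. Put
\[
L_t^{(i)}:=\max\big(\{s<t:X_s(i)=1\}\cup\{t-K\}\big).
\]
The \emph{window} of neuron $i$ at time $t$ is the interval $(L_t^{(i)},t)$. It
has $a_t(i):=t-1-L_t^{(i)}\le\kappa$ bins and contains no spike of $i$. The
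membrane potential is
\begin{equation}\label{e:v}
v_{t-1}(i):=2^{-a_t(i)}\sum_{j\in I}\omega_{j\to i}
\sum_{s=L_t^{(i)}+1}^{t-1}X_s(j).
\end{equation}
Given $\F_{t-1}$, the variables $X_t(i)$, $i\in I$, are independent, and
\begin{equation}\label{e:p}
\mathbb{P}(X_t(i)=1\mid\F_{t-1})=\phi(v_{t-1}(i)),
\qquad \phi(v):=\frac{e^v}{1+e^v}.
\end{equation}
In particular, $X_{t-1}(i)=1$ implies $v_{t-1}(i)=0$, so that $X_t(i)$ is a fair
coin.

The chain starts from a fixed \emph{admissible past}, that is, a configuration
on $(-K,0]$ in which every neuron spikes at least once. The sample consists of
this past and the bins $1,\dots,T$. For finite $K$, this is the setting of
\citet{fpsp}.

The interaction neighborhood of $i$ is $\V^{(i)}:=\{j:\omega_{j\to i}\ne0\}$,
and we call its elements the \emph{parents} of $i$. For an integer $d\ge2$ and
$\theta\in(0,1]$, let
\[
\mathcal{W}(N,d,\theta):=\big\{W:\ |\V^{(i)}|\le d\text{ and }
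|\omega_{j\to i}|\ge\theta\text{ for all }i\in I,\ j\in\V^{(i)}\big\}.
\]
This class has no upper bound on the weights.

\section{Interaction neighborhood estimation procedure}\label{s:sel}

After each spike of $j$, we record the coin that $j$ tosses in the next bin and
the response of $i$ one bin later. This gives the sensitivity measure
\[
\Delta_{j\to i}:=\frac1T\sum_{t=2}^T X_{t-2}(j)\,\big(2X_{t-1}(j)-1\big)\,X_t(i).
\]

\begin{definition}
For $\alpha\in(0,1)$, let $\Lambda:=\log(8N^2/\alpha)$ and
$\epsilon:=2\sqrt{\Lambda/T}$. The estimated neighborhood of $i$ is
\[
\hat\V^{(i)}:=\{j\ne i:\ |\Delta_{j\to i}|>\epsilon\}.
\]
\end{definition}

The procedure takes $O(N^2T)$ operations and does not use $K$, $d$ or $\theta$.
We analyze it in three cases, of which the first is the main one. In each,
$C_0$ is a sufficiently large absolute constant.
\begin{itemize}
\item[(A)] $K<\infty$. Put $\Gamma:=\exp(C_0Kd^{2K-2})$.
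\item[(B)] $K=\infty$ and all $|\omega_{j\to i}|\le M$, where $M\ge1$. Put
$\Gamma:=M^{C_0}\exp(C_0d^2)$.
\item[(C)] $K\le\infty$ and all $\omega_{j\to i}\ge0$. Put $\Gamma:=\exp(C_0d)$.
\end{itemize}

\begin{teo}\label{t:sel}
For the chain \eqref{e:v}--\eqref{e:p} started from any admissible past, the
following holds.
\begin{enumerate}
\item \textbf{(Overestimation).} For every $W$ and every $T\ge2$, with
probability at least $1-\alpha/2$ we have $\hat\V^{(i)}\subset\V^{(i)}$ for all
$i$.
\item \textbf{(Uniform consistency).} Let $W\in\mathcal{W}(N,d,\theta)$, assume
(A), (B) or (C), and let $T\ge\Gamma\theta^{-2}\Lambda$. With probability at
least $1-\alpha$, we have $\hat\V^{(i)}=\V^{(i)}$ for all $i$, and
$\Delta_{j\to i}$ has the sign of $\omega_{j\to i}$ for all $j\in\V^{(i)}$.
\end{enumerate}
\end{teo}

\section{Synaptic weights estimation}\label{s:wei}

A finite sample cannot tell two very large weights apart, so we measure a weight
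through $\pi_{j\to i}:=\phi(\omega_{j\to i}/2)$. For $j\in\hat\V^{(i)}$, call
$t\in[1,T-1]$ \emph{clean} if $X_{t-1}(i)=1$, $X_t(i)=0$, and $j$ is the only
neuron of $\hat\V^{(i)}$ that spikes at $t$. Let $\hat\pi_{j\to i}$ be the
average of $X_{t+1}(i)$ over the clean times. Set $\hat\pi_{j\to i}:=1/2$ if
there are none, or if $j\notin\hat\V^{(i)}$.

\begin{teo}\label{t:wei}
Under the assumptions of item 2 of Theorem~\ref{t:sel}, with probability at
least $1-2\alpha$,
\[
\max_{j\ne i}|\hat\pi_{j\to i}-\pi_{j\to i}|\le\sqrt{\Gamma\Lambda/T}.
\]
\end{teo}

\section{Optimal recording time}\label{s:opt}

Let $T^*=T^*_K(N,d,\theta)$ be the least $T$ for which some estimator returns
all the neighborhoods correctly with probability at least $2/3$, for every
$W\in\mathcal{W}(N,d,\theta)$ and every admissible past.

\begin{teo}\label{t:opt}
Let $2\le K<\infty$. There are positive constants $c$, $C$ and $d_0$, depending
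only on $K$, such that the following holds for all $d\ge d_0$,
$N\ge d^{12(K-1)}$ and $\theta\in(0,1]$.
\begin{enumerate}
\item \textbf{(Upper bound).} $T^*\le\exp(Cd^{2K-2})\,\theta^{-2}\log N$.
\item \textbf{(Lower bound).}
$T^*\ge\max\{\exp(cd^{2K-2}),\,c\,\theta^{-2}\}\log N$. This remains true if the
class is restricted to weights of size at most $d^C$.
\end{enumerate}
\end{teo}

Thus $\log(T^*/\log N)$ has the exact order $d^{2K-2}+\log(1/\theta)$. By case
(C) of Theorem~\ref{t:sel}, growth faster than exponential in $d$ requires
inhibition. The next result shows that both the reset and the finite memory are
needed for $T^*$ to be finite.

\begin{prop}\label{p:inf}
Let $N\ge4$. If $K=\infty$, then $T^*=\infty$. The same holds for finite $K$ if
the reset is removed, that is, if $L_t^{(i)}$ is replaced by $t-K$ in the
definition of the potential.
\end{prop}

\section{Proofs}\label{s:pro}

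We use the martingale form of the inequality of \citet{hoe}. If each of $m$
martingale differences lies in a predictable interval of length $r$, their sum
has absolute value at least $y$ with probability at most $2\exp(-2y^2/(mr^2))$.
We also use the inequality of \citet{har}: for decreasing events of finitely
many independent bits, the probability of the intersection is at least the
product of the probabilities.

\subsection{Proof of Theorem~\ref{t:sel}}

\subsubsection{Overestimation}

Fix $j\ne i$. Let $Y_t$ be the term of index $t$ in the sum defining
$\Delta_{j\to i}$, and let $\mu_t:=E[Y_t\mid\F_{t-2}]$. The variables
$Y_t-\mu_t$ are martingale differences along even times, and also along odd
times. Each sequence has at most $T/2$ terms, and $Y_t\in[-1,1]$. Hence
\begin{equation}\label{e:dev}
\Big|\Delta_{j\to i}-\frac1T\sum_{t=2}^T\mu_t\Big|<\epsilon
\end{equation}
except with probability $4e^{-T\epsilon^2/4}=4e^{-\Lambda}$. So \eqref{e:dev}
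holds for all pairs with probability at least $1-\alpha/2$.

Write $v_{t-1}(i)=u+g\,\omega_{j\to i}X_{t-1}(j)$, where $g=2^{-a_t(i)}$ if
$a_t(i)\ge1$ and $g=0$ otherwise. Both $u$ and $g$ are determined by $\F_{t-2}$
and the variables $X_{t-1}(k)$, $k\ne j$. If $X_{t-2}(j)=1$, then given
$\F_{t-2}$ the variable $X_{t-1}(j)$ is a fair coin independent of them.
Therefore
\begin{equation}\label{e:mu}
\mu_t=\tfrac12X_{t-2}(j)\,
E\big[\phi(u+g\,\omega_{j\to i})-\phi(u)\mid\F_{t-2}\big].
\end{equation}
This vanishes when $\omega_{j\to i}=0$, which proves item 1. In general,
$\mu_t\,\omega_{j\to i}\ge0$.

\subsubsection{Reaching an informative state}

Fix $j\in\V^{(i)}$. Call a time $s$ \emph{ready} if $X_s(i)=X_s(j)=1$ and
$v_s(k)\le0$ for all $k\in\V^{(i)}$.

\begin{lemma}\label{l:ready}
In each of the cases (A), (B), (C), there are an integer $H\ge1$ and $p>0$ with
$2^{2d+20}(H/p)^2\le\Gamma$ such that, given any history, one of the next $H$
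times is ready with probability at least $p$.
\end{lemma}

\noindent\emph{Proof.} Let the present time be $0$. We make a sequence of
demands on the next bin, each depending on the history so far, and bound the
probability that all are met. A neuron with $v\ge0$ spikes with probability at
least $1/2$. A neuron with $v\le0$ is silent with probability at least $1/2$.

A \emph{greedy step} on a set $B$ is the demand that each $k\in B$ spikes at
$t+1$ if and only if $v_t(k)\ge0$. It is met with probability at least
$2^{-|B|}$. Let $A_t$ be the set of neurons of $B$ that spike at $t$. A neuron
that has just spiked has potential zero, so $A_t\subset A_{t+1}$ after a greedy
step.

\emph{Case (A).} Let $B_l$ be the set of neurons with a directed path of length
at most $l$ to $i$ or to $j$. Put $B:=B_\kappa$, so that $|B|\le m:=4d^\kappa$.
There are three stages.

First, make greedy steps on $B$ until the first time $t\ge\kappa-1$ at which
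\[
A_{t-\kappa+1}=\dots=A_t=:A
\quad\text{and}\quad v_t(k)<0\ \text{ for all }k\in B\setminus A.
\]
If this fails at $t$, then $A_{t+1}\ne A_{t-\kappa+1}$. The sets increase at
most $m$ times, so the stage ends by time $(m+1)\kappa-1$. A neuron
$k\in B_{\kappa-1}\setminus A$ then has a full window, and its parents lie in
$B$. Hence
\[
v_t(k)=2^{-\kappa}\kappa z_k,
\qquad\text{where }z_k:=\sum_{k'\in A}\omega_{k'\to k}<0.
\]

Second, for $l=1,\dots,\kappa$, demand that $B_{\kappa+1-l}$ is silent at time
$t+l$. We check that these neurons have nonpositive potential. For $l=1$ this is
the stopping condition. Let $2\le l\le\kappa+1$ and $k\in B_{\kappa+1-l}$. The
earlier demands make $k$ and its parents silent on $[t+1,t+l-1]$. Thus
\[
v_{t+l-1}(k)=
\begin{cases}
0,&k\in A,\\
2^{-\kappa}(\kappa-l+1)z_k\le0,&k\notin A.
\end{cases}
\]
The case $l=\kappa+1$ gives $v_{t+\kappa}(i)=v_{t+\kappa}(j)=0$.

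Third, make a greedy step on $B$, so that $i$ and $j$ spike. Continue with
greedy steps as long as some silent neuron of $B$ has nonnegative potential.
This stage takes at most $m$ steps and ends at a ready time.

In all there are at most $H:=2Km$ demands, each met with conditional probability
at least $2^{-m}$. We take $p:=2^{-mH}$.

\emph{Case (B).} Let $a_0:=\lceil2\log_2(Md)\rceil+4$. A window of $a\ge a_0$
bins gives $|v|\le Md\,a2^{-a}\le1$. For $a_0+1$ steps, demand that each of $i$
and $j$ spikes whenever its potential is at least $-1$. Each step succeeds with
probability at least $\phi(-1)^2\ge1/16$. Both neurons spike at the last step,
because each has either spiked earlier and continued, or has a window of at
least $a_0$ bins. At most $d$ greedy steps on $\{i\}\cup\V^{(i)}$ then lead to a
ready time. We take $H:=a_0+1+d$ and $p:=16^{-a_0-1}2^{-d(d+1)}$.

\emph{Case (C).} All potentials are nonnegative. So all of $\{i\}\cup\V^{(i)}$
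spike at time $1$ with probability at least $p:=2^{-d-1}$, and we take $H:=1$.

In each case the bound by $\Gamma$ holds if $C_0$ is large. \hfill$\square$

\subsubsection{Uniform consistency}

Since $T\ge2H+4$, the interval $[1,T-2]$ contains at least $T/(2H)$ disjoint
intervals of $H$ bins. By Lemma~\ref{l:ready}, the number of ready times in it
dominates a binomial variable of mean at least $pT/(2H)$. By the Chernoff bound,
this number is at least $pT/(4H)$, except with probability
$e^{-pT/(16H)}\le e^{-\Lambda}$. Over all pairs, the exceptional probability is
at most $\alpha/8$.

Suppose that $t-2$ is ready. With conditional probability at least $2^{-d}$,
neuron $i$ and its parents other than $j$ are silent at $t-1$. In that case
$u=0$ and $g=1/2$ in \eqref{e:mu}. The integrand in \eqref{e:mu} has constant
sign, and $\phi(\theta/2)-1/2\ge\theta/10$. Hence $|\mu_t|\ge2^{-d}\theta/20$.
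Since no two $\mu_t$ have opposite signs,
\[
\frac1T\Big|\sum_{t=2}^T\mu_t\Big|\ge\frac{2^{-d}p\,\theta}{80H}>2\epsilon,
\]
where we used $T\ge2^{2d+20}(H/p)^2\theta^{-2}\Lambda$. Together with
\eqref{e:dev}, this proves item 2. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:wei}}

Fix $j\in\V^{(i)}$, and define clean times using the true set $\V^{(i)}$. A
ready time is followed by a clean time with probability at least $2^{-d-1}$.
Repeat the preceding count with $H+1$ and $2^{-d-1}p$ in place of $H$ and $p$.
It gives at least $2^{-d-4}pT/H$ clean times, except with probability
$e^{-\Lambda}$.

At a clean time $t$ we have $v_t(i)=\omega_{j\to i}/2$. So the sum of
$X_{t+1}(i)-\pi_{j\to i}$ over clean times is a martingale. Its absolute value
is at most $\sqrt{T\Lambda}$, except with probability $2e^{-2\Lambda}$. The
error of the average is then at most
$2^{d+4}(H/p)\sqrt{\Lambda/T}\le\sqrt{\Gamma\Lambda/T}$. These bounds hold for
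all pairs with probability at least $1-\alpha$. We conclude by intersecting with
the event in item 2 of Theorem~\ref{t:sel}, on which the estimated and true
neighborhoods agree. \hfill$\square$

\subsection{Proof of Theorem~\ref{t:opt}}

The upper bound is Theorem~\ref{t:sel} in case (A), with $\alpha=1/3$.

For the bound in $\theta$, fix $i$ and consider the $N-1$ networks whose only
nonzero weight is $\omega_{j\to i}=\theta$, for some $j\ne i$. All potentials
satisfy $|v|\le\theta/2$. The Kullback--Leibler divergence of a Bernoulli law of
mean $\phi(v)$ from a fair coin is at most $v^2/8$. So each network is at
divergence at most $T\theta^2/32$ from the network $W=0$. Fano's inequality
gives $T^*\theta^2/32\ge\frac23\log(N-1)-\log2$, as required.

It remains to prove $T^*\ge\exp(cd^{2\kappa})\log N$. The idea is as follows. A
group of $n$ neurons takes turns, and at each turn a controller triggers one
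neuron that is no longer active. This fails only if all $n$ are still active
from earlier turns. The $k$th most recently triggered neuron must then have
stayed active for a time of order $k$, so failure has probability
$e^{-\Omega(n^2)}$. A spike can cross $\kappa-1$ layers and still arrive within
one window, which allows $n$ to be of order $d^\kappa$. The resulting stream of
spikes keeps a target neuron silent, and it also supplies the inhibition that
the controllers need.

Throughout, $d$ is large in terms of $\kappa$, and
\[
b:=\Big\lfloor\frac d{48\kappa}\Big\rfloor,\qquad n:=b^\kappa,\qquad
D:=12\kappa,\qquad Q:=Dn^2,\qquad P:=2Q.
\]

\subsubsection{The circuit}

We first use integer weights and the following \emph{threshold rule}. Let
$U_t(x)$ be the weighted number of spikes in the window of neuron $x$ at time
$t$. Then $x$ spikes at $t$ if $U_t(x)>0$, is silent if $U_t(x)<0$, and takes
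the value of a coin $\xi_t(x)$ if $U_t(x)=0$. The coins are independent and fair
for $t\in[1,T]$. We set them to zero at all other times.

With $G:=\kappa d+1$, a connection is a \emph{veto} (weight $-G^2$),
\emph{exciting} (weight $G$), or \emph{background} (weight $-1$). If a pair of
neurons is connected in several ways, the weights are added. Connections from a
neuron to itself are omitted, which changes nothing because a neuron has no
spike in its own window. Each neuron will receive at most $d$ connections. So
the sign of $U_t(x)$ is that of the first kind of spike present in the window,
in the order veto, exciting, background.

The circuit has \emph{output sets} $O_s$, indexed by $s$ modulo $P$ and defined
below. Every neuron receives background connections from $O_0\cup O_Q$. There
are two kinds of neurons.

A \emph{relay} has at most $b$ exciting parents and receives no veto.

A \emph{gate} has a set of times $s+P\Z$, called its \emph{slots}. It has one
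exciting parent, its \emph{enabler}, which is a gate with slots $s-1+P\Z$. It is
vetoed by all of $O_s$ and by its \emph{echo}, a relay whose only exciting
parent is that gate. It may be vetoed by one more neuron, its \emph{blocker}.

For $\sigma\in\Z$, the \emph{shift} $\sigma$ consists of the $Q$ times
$\tau\in[\sigma-\kappa+1,\sigma-\kappa+Q]$, called its \emph{turns}. Shifts that
are congruent modulo $P$ use the same neurons. The circuit has the following
parts, together with the echoes of all gates. In every tree, the vertices other
than the leaves are relays, and the edges are exciting and directed toward the
root.
\begin{enumerate}
\item[(a)] \emph{Clocks.} For each residue modulo $P$ there is a clock gate with
those slots. Its enabler is the preceding clock, and it has no blocker.
\item[(b)] \emph{Members.} Each shift has $D$ groups of relays. Each group has
$n$ members, numbered $1,\dots,n$. Turn $\tau$ is served by group $\tau\bmod D$,
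so each group serves $n^2$ turns of the shift.
\item[(c)] \emph{Outputs.} The members of each group are the leaves of $b$
complete $b$-ary trees of height $\kappa-1$. The $Db$ roots belonging to shift
$\sigma$ form $O_\sigma$. For $\kappa=1$, these are the members themselves.
\item[(d)] \emph{Lines.} For each turn $\tau$ of a shift and each member $k$ of
the group serving it, there are gates $y_k^1,\dots,y_k^{3\kappa+2}$. Gate
$y_k^l$ has slot $\tau-5\kappa-2+l$. The first is enabled by a clock, and each
of the others by its predecessor. Member $k$ is the blocker of
$y_k^1,\dots,y_k^{2\kappa+1}$. The last gate, with slot $\tau-2\kappa$, is the
\emph{selector} of $k$ for that turn.
\item[(e)] \emph{Priority trees.} For $k\ge2$, the blocker of this selector is
the root of a tree with branching at most $b$. Its leaves are the gates
$y_{k'}^{2\kappa+1}$, $k'<k$, of the same turn, all at depth $\kappa$.
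\item[(f)] \emph{Feeder trees.} Each member is the root of a complete $b$-ary
tree of height $2\kappa$, whose leaves are its $n^2$ selectors.
\end{enumerate}
A gate receives at most $3Db+3\le d$ connections, and a relay at most
$2Db+b\le d$. There are $PQn$ lines, and each priority tree has at most
$\kappa n$ relays. The total number $S$ of neurons is therefore at most
$5000\kappa^3n^6$, so that $S+2\le d^{6\kappa}$.

\subsubsection{An auxiliary process}

Call a neuron \emph{rested} at $t$ if it is silent on $[t-\kappa,t-1]$. We
define a process $\tilde X$ in which all neurons are silent up to time $-2Q$.
After that, neurons that are not rested follow the threshold rule. Rested
neurons follow these \emph{ideal rules}:
\begin{itemize}
\item a relay spikes at $t$ if and only if an exciting parent spikes at $t-1$;
\item a clock spikes at $t$ if and only if $t$ is one of its slots;
\item any other gate spikes at $t$ if and only if $t$ is one of its slots, its
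enabler spikes at $t-1$, and its blocker, if any, is silent on $[t-\kappa,t-1]$.
\end{itemize}
Lemmas~\ref{l:loc} and~\ref{l:cov} concern $\tilde X$. Lemma~\ref{l:same} then
shows that, for suitable coins, the ideal rules agree with the threshold rule at
all positive times.

\begin{lemma}\label{l:loc}
The following holds for all values of the coins.
\begin{enumerate}
\item[(i)] If an exciting parent of a relay spikes at $t$, the relay spikes at
$t$ or at $t+1$.
\item[(ii)] If no exciting parent of a relay spikes at $t-1$, its window at $t$
contains no exciting spike. If moreover it is rested at $t$, or its coin at $t$
is zero, it is silent at $t$.
\item[(iii)] If the exciting parents of a relay are silent on $[s,s')$ and its
coins vanish on $(s,s+\kappa]$, it is silent on $(s,s']$.
\item[(iv)] If the coins of a gate and of its echo vanish on $(s,s+\kappa+1]$,
the gate is silent on $(s+\kappa,s')$, where $s'$ is its first slot after $s$.
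\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For (i), suppose that the relay is silent at $t$. Its
window at $t+1$ contains the exciting spike, and it spikes under either rule.

For (ii), an exciting spike in the window at a time $t'\le t-2$ would, by (i),
give a spike of the relay inside its own window. So there is none, $U_t\le0$,
and the rest follows from the rules. Item (iii) follows from (ii), since the
relay is rested after $\kappa$ silent bins.

For (iv), note that a rested gate stays silent until a slot. This settles the
case in which the gate is silent on $(s,s+\kappa]$. Otherwise, let it spike at
$t\in(s,s+\kappa]$. Its coins at $t$ and $t+1$ vanish, so it is silent at $t-1$
and at $t+1$. The echo is then silent at $t$ by (ii), and spikes at $t+1$ by
(i). This veto keeps the gate silent on $[t+2,t+\kappa]$. Hence the gate is
rested at $t+\kappa+1$, and it has no spike in $(t,s')$. \hfill$\square$

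\subsubsection{The good event}

A \emph{block} is an interval of $D$ bins. A set of neurons is \emph{quiet} on a
block if all its coins vanish there. The \emph{chain} of a selector consists of
the selector, its echo, and the $2\kappa$ relays on the path to its member, the
member included. Let $E_t$ be the event that one of the following occurs.
\begin{itemize}
\item[(E1)] Some set of at most $2\kappa+2$ neurons is quiet on no block
contained in $(t-n^2,t]$.
\item[(E2)] The time $t$ is a turn of some shift, and that shift has distinct
earlier turns $\tau_1,\dots,\tau_n$, served by the same group as $t$, with the
following property. For every $k$, the chain of the selector of member $k$ for
turn $\tau_k$ is quiet on no block contained in $(\tau_k,t]$.
\end{itemize}
A set of at most $2\kappa+2$ neurons is quiet on a given block with probability
at least $\beta:=2^{-D(2\kappa+2)}$. In (E2), there are $Q$ choices of the shift
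and at most $n^{2n}$ choices of the turns. The $n$ chains are disjoint. The
interval $(\tau_k,t]$ splits into $(t-\tau_k)/D$ blocks, and these numbers are
distinct positive integers. Therefore
\[
\mathbb{P}(E_t)\le S^{2\kappa+2}(1-\beta)^{\lfloor n^2/D\rfloor}
+Q\,n^{2n}(1-\beta)^{n(n+1)/2}\le\lambda:=e^{-c_1n^2}
\]
for large $d$, where $c_1>0$ depends only on $\kappa$.

Let $\mathcal{G}$ be the event that no $E_t$ occurs. Each $E_t$ is increasing in
the coins, and it is empty unless $1\le t\le T+Q$. Harris' inequality gives
\begin{equation}\label{e:good}
\mathbb{P}(\mathcal{G})\ge(1-\lambda)^{T+Q}.
\end{equation}

\begin{lemma}\label{l:cov}
On $\mathcal{G}$, the following holds.
\begin{enumerate}
\item[(i)] A gate with slot $s$ spikes only in $[s,s+n^2]+P\Z$, and its echo
only in $[s+1,s+2n^2]+P\Z$. The set $O_\sigma$ has spikes only in
$[\sigma,\sigma+5Q/4]+P\Z$.
\item[(ii)] If $\sigma\ge-Q$ and $t\in[\sigma,\sigma+Q)$, some neuron of
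$O_\sigma$ spikes in $[t-\kappa+1,t]$.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} \emph{Step 1: when neurons can be active.} Since (E1)
never occurs, a gate and its echo are quiet on a block within the $n^2$ bins
after each slot. Lemma~\ref{l:loc}(iv) gives the claim for gates. In particular,
every gate is rested at its slots.

The \emph{level} of a relay is the number of exciting edges between it and the
gates that feed it through relays. Suppose that the exciting parents of a relay
spike only in $[u,u']+P\Z$. The relay is quiet on a block within the $n^2$ bins
after $u'+1$. By Lemma~\ref{l:loc}(iii), it spikes only in $[u+1,u'+n^2]+P\Z$.
By induction, if the gates feeding a relay of level $l$ spike only in
$[u,u']+P\Z$, the relay spikes only in
\begin{equation}\label{e:range}
[u+l,\,u'+ln^2]+P\Z.
\end{equation}
Echoes have level $1$. The selectors of shift $\sigma$ spike only in
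$[\sigma-3\kappa+1,\sigma+Q+n^2]+P\Z$, and outputs have level $3\kappa-1$. Since
$3\kappa n^2=Q/4$, this proves (i). It also shows that the feeder trees of shift
$\sigma$ are silent on $(\sigma-3Q/4,\sigma-3\kappa]$.

\emph{Step 2: which member is selected.} Fix a turn $\tau$ of a shift. Call a
member of its group \emph{free} if it is silent on
\[
J_\tau:=[\tau-6\kappa-1,\ \tau-3\kappa-2],
\]
and \emph{selected} if its selector spikes at the slot $\tau-2\kappa$. If
$\tau-5\kappa-2\le-2Q$, the clock does not start the lines and no member is
selected. Otherwise, the ideal rules show that $y_k^{2\kappa+1}$ spikes at its
slot $\tau-3\kappa-1$ if and only if $k$ is free.

By \eqref{e:range}, the relays of a priority tree are rested when these spikes
reach them. So the blocker of the selector of $k$ spikes in
$[\tau-3\kappa,\tau-2\kappa-1]$ if and only if some $k'<k$ is free. Thus the
free member with the smallest number, if there is one, is selected, and no other
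member is.

\emph{Step 3: a selected member spikes at its turn.} By Lemma~\ref{l:loc}(i), a
spike at time $t$ anywhere in a feeder tree gives a spike of the member in
$[t,t+2\kappa]$. The whole feeder tree of a free member is therefore silent on
the first $\kappa$ bins of $J_\tau$, and so is rested at $\tau-5\kappa-1$. The
slots of its selectors are congruent to $\tau-2\kappa$ modulo $D$, so the tree
stays silent before time $\tau-2\kappa$. If the member is selected, the spike of
the selector moves up one level per bin, and the member spikes at $\tau$. Until
the member is selected again, the neurons of its feeder tree outside this path
remain silent.

\emph{Step 4: some member is free.} Suppose that member $k$ is not free at
$\tau$. By Step 1, it was selected at an earlier turn of the same shift. Let
$\tau_k$ be the last such turn. Suppose that the corresponding chain is quiet on
a block $(s,s+D]\subset(\tau_k,\tau]$. By Lemma~\ref{l:loc}(iv), its selector is
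silent on $(s+\kappa,\tau-2\kappa)$. By Step 3 and repeated use of
Lemma~\ref{l:loc}(iii), the $l$th relay on the path is silent on
$(s+\kappa+l,\tau-2\kappa]$. For $l=2\kappa$ this interval contains $J_\tau$,
because $s\le\tau-12\kappa$. Then $k$ is free, a contradiction. So the chain is
quiet on no such block.

By Step 2, different members have different turns $\tau_k$. If no member were
free, (E2) would occur at $\tau$, which is excluded on $\mathcal{G}$.

Consequently, for $\sigma\ge-Q$, a member spikes at every turn of shift
$\sigma$. For $t$ as in (ii), the time $t-\kappa+1$ is such a turn. Applying
Lemma~\ref{l:loc}(i) $\kappa-1$ times proves (ii). \hfill$\square$

\begin{lemma}\label{l:same}
On $\mathcal{G}$, the process $\tilde X$ obeys the threshold rule at every time
$t\ge1$. Moreover, $O_0\cup O_Q$ has a spike in $[t-\kappa,t-1]$ for every
$t\ge1$.
\end{lemma}

\noindent\emph{Proof.} The second claim is Lemma~\ref{l:cov}(ii), applied at
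time $t-1$ with $\sigma$ a multiple of $Q$. For the first, only rested neurons
need checking. The window of such a neuron is $[t-\kappa,t-1]$, so it contains a
background spike.

For a rested relay, $U_t>0$ if an exciting parent spikes at $t-1$. Otherwise
$U_t<0$, by Lemma~\ref{l:loc}(ii). This is the ideal rule.

For a rested gate, let $s\le t$ be its latest slot. There are three cases.
\begin{itemize}
\item If $t=s$, Lemma~\ref{l:cov}(i) shows that the echo and $O_s$ are silent in
the window, and that the enabler can spike there only at $t-1$. So $U_t>0$ if
the enabler spikes at $t-1$ and the blocker is silent in the window, and $U_t<0$
otherwise. For a clock, the enabler does spike at $t-1$.
\item If $s<t\le s+Q$, the window contains a veto from $O_s$ by
Lemma~\ref{l:cov}(ii). So $U_t<0$.
\item If $s+Q<t<s+P$, the enabler is silent in the window by
Lemma~\ref{l:cov}(i). So $U_t<0$.
\end{itemize}
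In each case the two rules agree. \hfill$\square$

\subsubsection{Hiding a synapse}

The values of $\tilde X$ on $[1-\kappa,0]$ are deterministic. Use them as the
initial past, and let every neuron spike at time $-\kappa=-K+1$. This makes the
past admissible and affects no window at a time $t\ge1$. By Lemma~\ref{l:same},
the threshold dynamics started from this past equals $\tilde X$ on
$\mathcal{G}$.

We now return to the logistic model. Multiply all weights of the circuit by
\[
M:=2^\kappa\Big(1+\log\frac{S+1}{\lambda}\Big).
\]
The resulting nonzero weights have size between $1$ and $d^C$. Add two neurons,
both of which spike at $-\kappa$ and are silent on $[1-\kappa,0]$. The
\emph{source} has no parents. The \emph{probe} receives weight $-M$ from each
neuron of $O_0\cup O_Q$, and weight $\eta\theta$ from the source, where
$\eta\in\{0,1\}$. Call these $S+2$ neurons a \emph{module}, and let
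$\mathbb{P}_\eta$ be its law on $[1,T]$.

Consider a trajectory in which the circuit follows a value of $\tilde X$
attained on $\mathcal{G}$, the probe is silent, and the source is arbitrary. If
$U_t(x)=0$, neuron $x$ tosses a fair coin in both dynamics. If $U_t(x)\ne0$, its
potential has size at least $2^{-\kappa}M$, so it follows the threshold rule
with probability at least $1-\lambda/(S+1)$. By Lemma~\ref{l:same}, the
potential of the probe is always at most $-2^{-\kappa}M+1/2$. So it is silent in
each bin with probability at least $1-\lambda/(S+1)$, for both values of $\eta$.
Summing over these trajectories and using \eqref{e:good}, we obtain
\[
q:=\sum_{\boldsymbol{x}}
\min\{\mathbb{P}_0(\boldsymbol{x}),\mathbb{P}_1(\boldsymbol{x})\}
\ge\mathbb{P}(\mathcal{G})\Big(1-\frac\lambda{S+1}\Big)^{(S+1)T}
\ge(1-\lambda)^{2T+Q}.
\]
For large $d$ we have $2\lambda Q\le1$. If $T\le(\log N)/(16\lambda)$, it
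follows that $q\ge e^{-2\lambda(2T+Q)}\ge N^{-1/4}/e$.

Since $S+2\le\sqrt N$, we can form a network in $\mathcal{W}(N,d,\theta)$ from
$\lfloor\sqrt N\rfloor$ disjoint modules and some isolated neurons. Give the
modules independent uniform bits $\eta$. The best probability of guessing one
bit from its module is $1-q/2$. By independence, any estimator finds all the
bits with probability at most
\[
\Big(1-\frac{N^{-1/4}}{2e}\Big)^{\lfloor\sqrt N\rfloor}<\frac23,
\]
because $N\ge d^{12\kappa}$ is large. So for some choice of the bits, it
recovers the graph with probability less than $2/3$. Hence
\[
T^*>\frac{\log N}{16\lambda}\ge\exp(cd^{2\kappa})\log N,
\]
which completes the proof. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:inf}}

Fix $T$. Let $\omega_{1\to3}=-M$ and $\omega_{3\to4}\in\{0,\theta\}$. Weights
that are not mentioned are zero.

If $K=\infty$, choose a past in which neuron $3$ last spikes at time $-1$ and
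all other neurons spike at time $0$. As long as neuron $3$ stays silent, its
potential up to time $T$ is at most $-M2^{-T-1}$.

If $K<\infty$ and there is no reset, add $\omega_{1\to2}=\omega_{2\to1}=M$.
Choose a past in which neurons $1$ and $2$ spike throughout $[1-\kappa,0]$ and
neuron $3$ is silent there. As $M\to\infty$, neurons $1$ and $2$ spike
throughout $[1,T]$ with probability tending to one.

In both cases, neuron $3$ is silent on $[1,T]$ with probability tending to one
as $M\to\infty$. Each trajectory on which it is silent has the same probability
for both values of $\omega_{3\to4}$. The total variation distance between the
two laws therefore tends to zero. For large $M$, no estimator is correct with
probability $2/3$ under both. \hfill$\square$

\section{Final remarks}\label{s:fin}

\citet{fpsp} argued that variable-length memory helps estimation because it
reduces the number of transition probabilities. Our results identify a second
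benefit. When the memory is bounded, the noise that follows a spike is enough to
expose every synapse of a network of bounded in-degree, within a time that does
not grow with the largest weight. They also show a cost, since each additional
bin of memory raises by two the power of $d$ in the exponent of that time.

The results have several limitations. The lower bound is a worst case. It uses
a designed network with a designed initial past, and that network does not obey
Dale's law. It says nothing about typical networks or stationary recordings,
which may need far less time. We have determined the power of $d$ in the
exponent but not its coefficient, and we have not shown that the factors
$\exp(cd^{2K-2})$ and $\theta^{-2}$ must multiply. The upper bounds rely on a
neuron being able to fire in two consecutive bins, as it can in
\eqref{e:v}--\eqref{e:p}, so they do not cover an absolute refractory period.
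Finally, for $K=\infty$ we have not determined the optimal dependence on the
largest weight.

\end{document}
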